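# The interior Newton method for quadratic programming without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Liu established global and 2-step quadratic convergence of their interior Newton method under assumptions that include compactness, primal nondegeneracy and strict complementarity. We keep the first two and determine what is lost with the third. On a fixed strictly convex problem over a simplex in five variables, both versions of the method have objective error asymptotic to $1/(2k^2)$ from an open set of starting points. For the basic version this is the worst possible order. On strictly convex problems that version can attain it with two degenerate indices, but converges at least linearly with one. We also construct, for any choice of the algorithmic parameters, a nonconvex problem whose KKT points are all strictly complementary and on which both versions oscillate, from an open set of starting points, with no KKT limit point. The basic version does converge to a point satisfying the second-order necessary conditions if the level set contains only finitely many complementary points.

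**Key words.** quadratic programming – interior method – Newton method – strict complementarity – sublinear convergence – counterexample

## 1. Introduction

We study the problem

$$\min_x\ \Big\{q(x)=\tfrac12x^THx+c^Tx\ :\ Ax=b,\ x\ge0\Big\},\tag{1}$$

with $A\in\Re^{m\times n}$ and a symmetric, possibly indefinite, $H\in\Re^{n\times n}$. We call (1) *strictly convex* if $H$ is positive definite on $\ker A$.

Coleman and Liu [3] solve (1) by choosing, at each iteration, between a scaled trust region step and a scaled steepest descent step. They give a basic algorithm, Interior-Newton, and a version with a second scaling, Interior-Newton$_2$. Their results for both are convergence to a point satisfying the second-order necessary conditions and a 2-step quadratic rate at a strong local minimizer. This rate is the main advantage over the affine scaling method of Ye [14]. The analysis requires strict complementarity at every complementary point, whether or not it is a KKT point.

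For Newton-type interior methods, the known price of a degenerate solution is the loss of superlinear convergence. See Monteiro and Wright [9] and El-Bakry, Tapia and Zhang [4] for primal-dual methods. For the bound-constrained method of Coleman and Li [2], Heinkenschloss, Ulbrich and Ulbrich [5] illustrate the difficulty by an example and give a remedy; see also [7]. One might therefore expect a linear rate to survive. It does for the method in [14]: Tseng [11] showed that its objective values, if bounded, converge linearly.

First-order methods with the scaling used in [3] are also well understood. Tseng, Bomze and Schachinger [12] obtain sublinear rates and convergence of the iterates for quadratic objectives. Bomze, Mertikopoulos, Schachinger and Staudigl [1] obtain KKT limit points under convexity, isolation or strict complementarity assumptions.

We show that without strict complementarity the Newton step need not improve on the first-order rate, and that it can destroy convergence. Compactness and primal nondegeneracy hold in all of the following results.

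- On one strictly convex problem with integer data, five variables and a single equation, both algorithms give $q(x^k)-q(x^*)\sim1/(2k^2)$ from an open set of starting points (Theorem 3). A perturbation of size $\eta$ satisfies all the assumptions of [3], and its slow phase lasts at least $\frac13\eta^{-1/4}$ iterations (Corollary 1).
- For Interior-Newton the order $k^{-2}$ is sharp, whether or not $q$ is convex (Theorem 1). On strictly convex problems, the least number of degenerate indices that permits sublinear convergence is two (Theorems 4 and 5).
- On a nonconvex problem in seven variables, both algorithms fail to converge from an open set of starting points, and no limit point is a KKT point. Every KKT point of this problem is strictly complementary (Theorem 6).
- Interior-Newton converges to a point satisfying the second-order necessary conditions whenever the level set contains finitely many complementary points (Theorem 2).

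The examples cover all admissible parameter values and all admissible sequences of trust region radii. The sets of starting points, and one constant in the nonconvex problem, depend on the parameters. Failures of other interior methods caused by steps truncated at the boundary were found by Mascarenhas [8], on a primal degenerate linear program, and by Wächter and Biegler [13], with infeasible iterates. Neither feature is present here.

Section 2 recalls the basic algorithm and Sect. 3 proves the general positive results. Sections 4 and 5 contain the strictly convex and nonconvex examples, and Sect. 6 has concluding remarks. Interior-Newton$_2$ is treated in the Appendix.

Superscripts $k$ count iterations and are often omitted, and $x^+$ is the successor of $x$. We write $X=\mathrm{diag}(x)$ and use the Euclidean norm. When variables have names, the names also serve as indices: $q_u$ is a partial derivative and $d_u$ is a component of $d$. Open sets are relative to the feasible set. The letter $C$ denotes a positive constant, independent of $k$, that may change between occurrences.

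## 2. The basic algorithm

A feasible $x$ is *complementary* if, for some $w$, the vector $g=\nabla q(x)+A^Tw$ satisfies

$$Xg=0.\tag{2}$$

It is a KKT point if in addition

$$g\ge0.\tag{3}$$

The second-order necessary conditions of [3] consist of (2), (3) and

$$\xi^TH\xi\ge0\quad\text{for all }\xi\in\mathcal N(x):=\{\xi\in\ker A:\ \xi_i=0\text{ if }x_i=0\}.\tag{4}$$

At a complementary point, an index $i$ is *degenerate* if $x_i=g_i=0$. The point is *strictly complementary* if it has no degenerate index.

### 2.1. The two directions

At a feasible $x>0$, set

$$w=-(AXA^T)^{-1}AX\nabla q(x),\qquad g=\nabla q(x)+A^Tw,\qquad \bar g=X^{1/2}g,\tag{5}$$

so that $AXg=0$. The model is

$$\psi(d)=\nabla q(x)^Td+\tfrac12d^TMd,\qquad M=H+\mathrm{diag}(|g_i|/x_i).\tag{6}$$

A radius $\delta=\delta^k$ is chosen from a fixed interval $[\delta_l,\delta_u]\subset(0,\infty)$. The trust region direction $d$ is any global minimizer of $\psi$ subject to $Ad=0$ and $\|X^{-1/2}d\|\le\delta$.

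By the standard optimality conditions ([10]; see [3, (11)–(16)]), there are $\hat w$ and $\lambda\ge0$, with $\lambda=0$ unless $\|X^{-1/2}d\|=\delta$, such that

$$(|g_i|+\lambda)\,d_i/x_i=-\hat g_i\ \text{ for all }i,\qquad \hat g:=\nabla q(x+d)+A^T\hat w,\tag{7}$$

$$\xi^T(M+\lambda X^{-1})\xi\ge0\quad\text{for all }\xi\in\ker A.\tag{8}$$

Hence $\pi:=-\nabla q(x)^Td\ge0$ and

$$-\psi(\alpha d)=\alpha(1-\alpha/2)\pi+\tfrac12\alpha^2\lambda\delta^2.\tag{9}$$

The gradient direction $d_g$ solves the same subproblem over the multiples of $Xg$. Thus $d_g=-t_*Xg$, where

$$t_*=\min\{\delta/\|\bar g\|,\ 1/\kappa\},\qquad\kappa=(Xg)^TM(Xg)/\|\bar g\|^2.$$

Here and in (12), a quotient with a nonpositive denominator is read as $+\infty$. If $g=0$, the gradient step is zero.

### 2.2. The step

Fix $\gamma,\tau_\rho\in(0,1)$ and $\tau_\alpha\in(1,2)$. Put $\tilde x_i=x_i$ if $g_i\ge0$ and $\tilde x_i=1$ otherwise, and define

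$$\theta^k=\frac{\|\tilde Xg\|+|\psi(d)|}{1+\|\tilde Xg\|+|\psi(d)|},\qquad\rho^k=\max\{\tau_\rho,1-\theta^k\}.\tag{10}$$

With $\beta(\xi)=\sup\{\alpha:x+\alpha\xi\ge0\}$, the step lengths are

$$\alpha=\min\{\tau_\alpha,\rho^k\beta(d)\},\qquad\alpha_g=\min\{\tau_\alpha,\rho^{k-1}\beta(d_g)\},\tag{11}$$

where $\rho^{k-1}$ is replaced by $1$ when $k=0$. The predicted decreases are $P_{tr}=-\psi(\alpha d)$ and $P_g=-\psi(\alpha_gd_g)$.

**Algorithm Interior-Newton** [3]. Start from a feasible $x^0>0$. At each iteration take the *trust region step* $x^+=x+\alpha d$ if $P_{tr}\ge\gamma P_g$. Otherwise take the *gradient step* $x^+=x+\alpha_gd_g$.

We have $\alpha_gd_g=-tXg$, where

$$t=\min\Big\{\tau_\alpha t_*,\ \frac{\rho^{k-1}}{\max_ig_i}\Big\},\qquad P_g=t(1-t\kappa/2)\|\bar g\|^2.\tag{12}$$

Since $q(x+\xi)-q(x)\le\psi(\xi)$, either choice gives

$$q(x)-q(x^+)\ge\gamma\max\{P_{tr},P_g\}.\tag{13}$$

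We work in exact arithmetic without a stopping test. The positive results concern infinite sequences of interior iterates, as in [3]. In the examples this property follows from the proofs.

## 3. Convergence without strict complementarity

The assumptions of [3] are the following.

**(A1)** The set $\mathcal L$ of feasible $x$ with $q(x)\le q(x^0)$ is compact.

**(A2)** $AXA^T$ is nonsingular on $\mathcal L$.

**(A3)** Every complementary point is strictly complementary.

**(A4)** At the limit $x^*$, the matrix $H$ is positive definite on $\mathcal N(x^*)$.

Throughout this section $\{x^k\}$ is generated by Interior-Newton, and only (A1) and (A2) are assumed.

**Lemma 1.** *The sequences $w$, $g$, $d$, $\lambda$ and $\hat g$ are bounded, and $P_g\ge\|\bar g\|^2/C$. Moreover, $\bar g^k\to0$ and $\lambda^k\to0$.*

*Proof.* By (A1) and (A2), the quantities $(AXA^T)^{-1}$, $w$, $g$, $d$ and $X^{1/2}MX^{1/2}$ are bounded. So is $\psi(d)$, and hence so is $\lambda$, by (9). Multiplying (7) by $AX$ shows that $\hat w$ and $\hat g$ are bounded.

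In (12), $t$ is bounded away from zero and $t\kappa\le\tau_\alpha<2$. This gives the bound on $P_g$. If $\lambda>0$, then (7) gives $|d_i|/x_i\le C/\lambda$. Thus $\alpha\ge\lambda/C$, and $P_{tr}\ge\lambda^3/C$ by (9). Both predicted decreases tend to zero by (13). □

The next proof uses an error bound in the manner of the first-order analysis of [12]. We include it to cover the present step rule.

**Theorem 1.** *Under (A1) and (A2), the error $E_k:=q(x^k)-\lim_jq(x^j)$ of Interior-Newton is $O(k^{-2})$.*

*Proof.* Put $r=\|\bar g\|^{2/3}$ and $\mathcal I=\{i:x_i\le|g_i|\}$. Since $x_ig_i^2\le r^3$,

$$x_i\le r\ \text{ and }\ x_i|g_i|\le r^2\quad(i\in\mathcal I),\qquad|g_i|\le r\quad(i\notin\mathcal I).$$

Fix a set $\mathcal I$ that occurs infinitely often. Let $\mathcal P$ be the polyhedron of pairs $(x',w')$ such that $x'$ is feasible, $x'$ vanishes on $\mathcal I$, and $g':=\nabla q(x')+A^Tw'$ vanishes off $\mathcal I$. By Lemma 1, $\mathcal P$ contains a limit point of $\{(x^k,w^k)\}$. Any two of its members satisfy

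$$q(x')-q(x'')=\tfrac12(g'+g'')^T(x'-x'')=0.$$

Hence $q=\lim_jq(x^j)$ on $\mathcal P$.

Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. So whenever $\mathcal I$ occurs, some $(x',w')\in\mathcal P$ lies within $Cr$ of $(x,w)$. Therefore

$$E_k=\sum_{i\in\mathcal I}g'_ix_i+O(r^2)\le\sum_{i\in\mathcal I}|g_i|x_i+O(r^2)\le C\|\bar g^k\|^{4/3}.\tag{14}$$

There are finitely many index sets, so (14) holds for all large $k$. With (13) and Lemma 1 it gives $E_k-E_{k+1}\ge E_k^{3/2}/C$. As long as the errors are positive, $E_k^{-1/2}$ thus increases by at least a fixed amount per iteration. □

**Theorem 2.** *Under (A1) and (A2), Interior-Newton has the following properties.*

(i) *Every limit point satisfies (2) and (4).*

(ii) *If $\{x^k\}$ converges, its limit also satisfies (3).*

(iii) *If $\mathcal L$ contains finitely many complementary points, then $\{x^k\}$ converges.*

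*Proof.* (i) Condition (2) follows from $\bar g^k\to0$. Let $x^*$ be a limit point and $\xi\in\mathcal N(x^*)$. By (8),

$$\xi^TH\xi+\sum_{i:\,x_i^*>0}(|g_i^k|+\lambda^k)\xi_i^2/x_i^k\ge0.$$

The sum tends to zero along a subsequence converging to $x^*$.

(ii) Suppose that $x^k\to x^*$ and $g_j^*<0$, so that $x_j^*=0$. Let $\mathcal B$ be the support of $x^*$. By (A2), there is $\xi\in\ker A$ supported on $\mathcal B\cup\{j\}$ with $\xi_j=1$. The affine function $\ell(x)=-\xi^T\nabla q(x)$ satisfies $\ell(x^*)=|g_j^*|>0$.

By (7) and Lemma 1, $\hat g_i\to0$ for $i\in\mathcal B$. Hence $\hat g_j=-\ell(x+d)+o(1)$ and

$$d_j/x_j=\ell(x+d)/\ell(x)+o(1).$$

On a trust region step, $\ell(x^+)=(1-\alpha)\ell(x)+\alpha\ell(x+d)$, and therefore

$$\frac{x_j^+}{x_j}=\frac{\ell(x^+)}{\ell(x)}+\alpha(1+o(1)).$$

On a gradient step, $x_j^+/x_j=1+t|g_j|$, whereas $\ell(x^+)/\ell(x)=1+t\,o(1)$. Thus the positive sequence $x_j^k/\ell(x^k)$ is eventually increasing. This contradicts $x_j^k\to0$.

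(iii) Let $(x',x'')$ be a limit point of $\{(x^k,x^{k+1})\}$, and put $\xi=x''-x'$. The bound $|x_i^+-x_i|\le2\delta_u\sqrt{x_i}$ shows that $\xi\in\mathcal N(x')$. Since $x'$ is complementary and $q(x')=q(x'')$, we have $\xi^TH\xi=0$. By (4), $H\xi$ is then orthogonal to $\mathcal N(x')$.

It follows that the whole segment $[x',x'']$ consists of complementary points of $\mathcal L$, so $\xi=0$. Thus $x^{k+1}-x^k\to0$. A bounded sequence with this property and finitely many limit points converges. □

The hypothesis of (iii) follows from (A1) and (A3) by [3, Lemma 2]. It also holds for every strictly convex problem, which has at most one complementary point with a given support.

*Remark.* Suppose only gradient steps are taken. Then (12) and (14) give $\|x^{k+1}-x^k\|\le C(E_k-E_{k+1})E_k^{-3/4}$, which is summable. The iterates therefore converge, as in [12], and the proof of (ii) shows that the limit is a KKT point. The failure in Sect. 5 is thus caused by the trust region step.

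## 4. Sublinear convergence on strictly convex problems

### 4.1. A problem on the simplex

Let $x=(u,v,z,p,s)$ and $\eta\ge0$, and consider

$$\begin{aligned}\min\ \ &q=p+\eta(u+2v+z)+\tfrac12\big[(u+3v)^2+(v+z)^2+v^2+p^2\big]\\ \text{subject to}\ \ &u+v+z+p+s=1,\quad x\ge0.\end{aligned}\tag{15}$$

This problem is strictly convex and satisfies (A1), (A2) and (A4). Its minimizer is $x^*=(0,0,0,0,1)$, and $q(x^*)=0$. The main case is $\eta=0$.

The variables $z$ and $p$ will contribute almost nothing to the objective, but they determine the step lengths. The variable $p$ keeps $t$ near $1$. The variable $z$ stops the trust region step approximately where $g_z=0$. The ensuing gradient step makes $g_z$ slightly negative, which permits one more short trust region step.

Define $\nu$ by $v=u^2+\nu u^3$. In Sects. 4.1 and 4.3, the constants in $O(\cdot)$ depend only on the algorithmic parameters.

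**Lemma 2.** *Let $x>0$ be feasible for (15), with $u$ sufficiently small and*

$$4\le\nu\le7,\qquad z,p\le2u^5,\qquad\eta\le2u^4.$$

*Then $0<\theta=O(u^2)$. The bound on $z$ determines $\alpha$, and*

$$d_u/u=-\tfrac12+O(u),\qquad d_v/v=-\tfrac12+O(u),\qquad d_p<0,\tag{16}$$

$$\alpha=2|\nu-6|u+O(u^2),\qquad P_{tr}=|\nu-6|u^3+O(u^4).\tag{17}$$

*The bound on $p$ determines the gradient step, and*

$$t=\rho^{k-1}/g_p,\qquad P_g=\rho^{k-1}u^3(1+O(u)).\tag{18}$$

*Proof.* The partial derivatives are

$$q_u=u+3v+\eta,\quad q_v=3u+11v+z+2\eta,\quad q_z=v+z+\eta,\quad q_p=1+p,\quad q_s=0.$$

By (5), $-w=x^T\nabla q=u^2+6u^3+O(u^4)$. Therefore

$$\begin{gathered}g_u=u+O(u^2),\qquad g_v=3u+O(u^2),\qquad g_p=1+O(u^2),\\ g_z=(\nu-6)u^3+O(u^4),\qquad g_s=w.\end{gathered}\tag{19}$$

We have $q_pd_p+g_pd_p^2/(2p)\ge-p$, and the other partial derivatives are $O(u)$. Strict convexity gives

$$0\ge\psi(d)\ge\|d\|^2/C-Cu\|d\|-p.\tag{20}$$

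Thus $\|d\|=O(u)$ and $\psi(d)=O(u^2)$. By (9), $\lambda=O(u^2)$. By (10) and (19), $0<\theta=O(u^2)$.

The $s$-row of (7) gives $\hat w=O(u^3)$. The other rows are

$$\begin{aligned}\big(1+(g_u+\lambda)/u\big)d_u&=-(q_u+3d_v+\hat w),\\ \big(11+(g_v+\lambda)/v\big)d_v&=-(q_v+3d_u+d_z+\hat w),\\ \big(1+(|g_z|+\lambda)/z\big)d_z&=-(q_z+d_v+\hat w),\\ \big(1+(g_p+\lambda)/p\big)d_p&=-(q_p+\hat w).\end{aligned}$$

The coefficient in the second row is $3/u+O(1)$, so $d_v=O(u^2)$. The first and third rows then give $d_u=-u/2+O(u^2)$ and $d_z=O(u^2)$. Returning to the second row, we find $d_v=-u^2/2+O(u^3)$. The last row gives $d_p/p=-1+O(u^2)$. This proves (16), and the third row becomes

$$\frac{d_z}{z}=-\frac{u^2(1+O(u))}{2(z+|g_z|+\lambda)}.\tag{21}$$

If $\lambda>0$, then $\delta^2=d_z^2/z+O(u)$, and (21) forces $\lambda=O(u^2\sqrt z)$. So $\lambda=O(u^4)$ in all cases, and

$$z/|d_z|=2|\nu-6|u+O(u^2).$$

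All other ratios $x_i/|d_i|$ exceed $1/2$. Since $\rho^k=1-O(u^2)$ and $\pi=u^2/2+O(u^3)$, (17) follows from (9) and (11).

Finally, (19) gives $\|\bar g\|^2=u^3+O(u^4)$ and $(Xg)^TM(Xg)=O(u^4)$. Hence $\kappa=O(u)$ and $t_*\ge1/(Cu)$. The largest component of $g$ is $g_p$, so (12) yields (18). □

For a small $\bar u>0$, define the nonempty open set

$$\mathcal R=\{x>0\text{ feasible}:\ u<\bar u,\ \ |\nu-5|<\sqrt u,\ \ z<u^5,\ \ p<u^5\}.$$

Its closure contains $x^*$.

**Lemma 3.** *If $\bar u$ is sufficiently small, $x^k\in\mathcal R$ and $\eta\le(u^k)^4$, then iteration $k$ takes the trust region step, iteration $k+1$ takes the gradient step, and $x^{k+2}\in\mathcal R$. In both iterations,*

$$u^+=u-u^2(1+O(\sqrt u)).\tag{22}$$

*At $x^{k+1}$ we have $\nu=6+O(u)$, $z=O(u^7)$ and $P_{tr}/P_g=O(u)$.*

*Proof.* At $x^k$, Lemma 2 gives $P_{tr}/P_g\ge1-O(\sqrt u)>\gamma$. So the trust region step is taken. It multiplies each of $u$ and $v$ by $1-(6-\nu)u+O(u^2)$. This gives (22) and

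$$\frac{v^+}{(u^+)^2}=(1+\nu u)\big(1+(6-\nu)u+O(u^2)\big)=1+6u+O(u^2).$$

Hence $\nu^+=6+O(u)$. Also $z^+=\theta^kz=O(u^7)$ and $0<p^+<p$.

Lemma 2 therefore applies at $x^{k+1}$ and gives $P_{tr}/P_g=O(u)<\gamma$. The gradient step is taken, with $t=1+O(u^2)$. By (19), it multiplies $u$ by $1-u+O(u^2)$ and $v$ by $1-3u+O(u^2)$. So (22) holds again, and the new value of $v/u^2$ is $1+5u+O(u^2)$.

This step multiplies $p$ by $\theta^k$ and $z$ by $1+O(u^4)$. At $x^{k+2}$ we thus have $\nu=5+O(u)$, and $z$ and $p$ are positive and $O(u^7)$. □

**Theorem 3.** *Fix any admissible parameters and let $\eta=0$ in (15). If $\bar u$ is sufficiently small, then for every $x^0\in\mathcal R$ and every choice of radii in $[\delta_l,\delta_u]$, both Interior-Newton and Interior-Newton$_2$ satisfy*

$$\lim_{k\to\infty}k\,\|x^k-x^*\|=\sqrt2,\qquad\lim_{k\to\infty}k^2\big(q(x^k)-q(x^*)\big)=\tfrac12.$$

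*Proof.* By Lemma 3, (22) holds at every iteration of Interior-Newton. Hence $u^k\to0$ and $1/u^{k+1}-1/u^k\to1$, so $ku^k\to1$. Along the sequence, $\|x-x^*\|=\sqrt2\,u+O(u^2)$ and $q=u^2/2+O(u^3)$. Lemma 6 in the Appendix shows that Interior-Newton$_2$ produces the same iterates. □

### 4.2. Nearly degenerate problems

Assuming (A3) does not remove the slow phase, even when $H$, $A$, $b$ and $x^0$ are fixed.

**Corollary 1.** *Let $\bar u$ be as in Theorem 3, $x^0\in\mathcal R$ and $0<\eta\le(u^0/3)^4$. Then (15) satisfies (A1)–(A4), and both algorithms give*

$$\|x^k-x^*\|\ge\frac1{1/u^0+2k}\ge\eta^{1/4}\qquad\text{for }0\le k\le\tfrac13\eta^{-1/4}.$$

*Proof.* While Lemma 3 applies, (22) gives $1/u^+\le1/u+2$. Induction shows that $u^k\ge\eta^{1/4}$ throughout the stated range, so Lemmas 3 and 6 continue to apply.

It remains to check (A3). On the simplex, a point is complementary when the $q_i$ have a common value on its support. It is strictly complementary when no other $q_i$ has that value. Since $q_s$ is smaller than all the other derivatives, the index $s$ is never involved in a tie. Also $q_v>\max\{q_u,q_z\}$ everywhere. There are three remaining cases.

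- If $v>0$, the support is $\{v\}$ or $\{v,p\}$, and $q_v>q_p$ in the first case.
- If the support meets $\{u,z\}$, then $v=0$ and $q_u-q_z=u-z$, so neither $u$ nor $z$ is degenerate. If also $p=0$, the common value is $1+\eta$ or $\frac12+\eta$, which differs from $q_p=1$.
- If the support is $\{p\}$, then $q_p=2$ exceeds all the other derivatives. □

For $\eta=2^{-4L}$ the data have $O(L)$ bits, but more than $2^L/3$ iterations are needed to bring the error below $2^{-L}$.

### 4.3. The number of degenerate indices

For $\eta=0$, the minimizer of (15) has three degenerate indices. We now find the exact threshold for the basic algorithm.

**Theorem 4.** *Let (1) be strictly convex and satisfy (A1) and (A2). If its minimizer has at most one degenerate index, then Interior-Newton satisfies $E_{k+1}\le(1-1/C)E_k$ for all large $k$.*

*Proof.* By Theorem 2, $x^k$ converges to the minimizer $x^*$. Let $\mathcal B$ be the support of $x^*$, let $\mathcal A=\{i:g_i^*>0\}$, and let $j$ be the degenerate index. If there is none, omit the terms involving $j$. With $e=x-x^*$,

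$$E=\sum_{i\in\mathcal A}g_i^*x_i+\tfrac12e^THe.$$

Hence $\|e\|^2+\sum_{\mathcal A}x_i\le CE$. By (A2), $g$ is Lipschitz near $x^*$, so $|g_i|\le C\sqrt E$ for $i\notin\mathcal A$. Convexity gives

$$E\le g^Te\le C\big(\|\bar g\|\sqrt E+\|\bar g\|^2+x_j\sqrt E\big),$$

where the three terms come from $\mathcal B$, $\mathcal A$ and $j$. Thus $\|\bar g\|^2\ge E/C$ or $x_j\ge\sqrt E/C$. In the first case, Lemma 1 and (13) give the result.

Consider the second case. The estimates above give $e^TMe\le CE$, so $\psi(-\sigma e)\le-\sigma E+C\sigma^2E$ for $\sigma>0$. Since $\|X^{-1/2}e\|\to0$, a small fixed $\sigma$ is admissible in the subproblem. Hence $|\psi(d)|\ge E/C$.

For $i\in\mathcal A$ we have $g_id_i+g_id_i^2/(2x_i)\ge-g_ix_i/2$. Consequently

$$0\ge\psi(d)\ge\|d\|^2/C-C\sqrt E\,\|d\|-CE,$$

and $\|d\|\le C\sqrt E$. This bounds $|d_i|/x_i$ for $i\in\mathcal B\cup\{j\}$. For $i\in\mathcal A$, the same ratio is bounded by (7) and Lemma 1. So $\alpha\ge1/C$, and (9) gives

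$$P_{tr}\ge\min\{\alpha(2-\alpha),\alpha^2\}\,|\psi(d)|\ge E/C.$$

Now apply (13). □

For two degenerate indices, let $a=(-1,1,2)^T$ and $\zeta=(1,3,-1)^T$, and consider

$$\begin{aligned}\min\ \ &q=p+\tfrac12(u^2+z^2+p^2)\\ \text{subject to}\ \ &s_i+a_iu+\zeta_iz=1\ \ (i=1,2,3),\qquad u,z,p,s_1,s_2,s_3\ge0.\end{aligned}\tag{23}$$

The problem is strictly convex. Its minimizer has $u=z=p=0$, with degenerate indices $u$ and $z$. Assumptions (A1) and (A2) hold for $x^0$ near the minimizer. The coefficients are chosen so that

$$\sum\zeta_ia_i=\sum\zeta_ia_i^2=0,\qquad\sum\zeta_ia_i^3=-6,\qquad\sum\zeta_ia_i|a_i|=-2.\tag{24}$$

The two zero sums make $g_z$ very small. Because of the absolute values in (6), the same cancellation does not occur in $\hat g_z$.

**Theorem 5.** *For any admissible parameters there is a nonempty open set of starting points for (23) from which Interior-Newton, with any radii in $[\delta_l,\delta_u]$, gives $q(x^k)-q(x^*)=\Theta(k^{-2})$.*

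*Proof.* Put $Z=z/u^4$ and $\Pi=p/u^3$. We show that, for small $u$, the following condition is preserved:

$$(Z<1\text{ and }\Pi<10/\gamma)\quad\text{or}\quad(Z<2\text{ and }\Pi<1).\tag{25}$$

We start with $Z<1$ and $\Pi<1$.

Assume (25). By (5), $w=O(u^2)$, $g_u=u+O(u^2)$ and $g_z=O(u^2)$. The equation $AXg=0$ reads

$$s_iw_i=-a_iug_u-\zeta_izg_z.$$

Since $1/s_i=1+a_iu+a_i^2u^2+O(u^3)$, (24) gives

$$w_i=-a_iu^2+O(u^3),\qquad g_z=z+\zeta^Tw=z+6u^4+O(u^5).$$

First let $d$ minimize $\psi$ on $\ker A$ with no radius constraint, so that (7) holds with $\lambda=0$. As in (20), $\|d\|=O(u)$ and $\psi(d)=O(u^2)$. The slack rows of (7) give $\hat w_i=-|w_i|d_{s_i}/s_i=O(u^3)$. The other rows then give

$$d_u=-u/2+O(u^2),\qquad d_z=O(u^3),\qquad-p<d_p<0.$$

Hence $d_{s_i}=a_iu/2+O(u^2)$, and $\zeta^T\hat w=u^3+O(u^4)$ by (24). The $z$-row becomes

$$\frac{d_z}z=-\frac{z+\zeta^T\hat w}{z+g_z}=-\frac{1+O(u)}{(6+2Z)u}.$$

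It follows that $\|X^{-1/2}d\|^2=O(u)$, so $d$ is the trust region direction. Moreover $0<\theta=O(u^2)$, the variable $z$ determines $\alpha$, and

$$\alpha=(6+2Z)u(1+O(u)),\qquad P_{tr}=(3+Z)u^3(1+O(u)).$$

For the gradient step, $\|\bar g\|^2=u^3+p+O(u^4)$ and $\kappa\|\bar g\|^2=p+O(u^4)$. Thus $t_*>1$ and $t=\rho^{k-1}/(1+p)$. By induction, $\rho^{k-1}=1-O(u^2)$, so

$$P_g=(1+\Pi/2)u^3(1+O(u)).$$

Either step satisfies $u^2/2\le u-u^+\le6u^2$.

If the trust region step is taken, then $P_{tr}\ge\gamma P_g$ implies $\Pi\le10/\gamma-1$. Hence $\Pi^+<10/\gamma$, and $Z^+=O(u^2)$.

If the gradient step is taken, then $\Pi>1$. In particular $k>0$ and $Z<1$. Hence $Z^+<2$, and $p^+=\theta^{k-1}p$ gives $0<\Pi^+=O(u^2)$.

In both cases (25) is preserved. Therefore $u^k=\Theta(1/k)$, while $q=u^2/2+O(u^3)$. □

## 5. Failure of global convergence

By Theorem 2, a failure of convergence requires infinitely many complementary points. We construct a segment of such points, none of which is a KKT point.

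Let $\epsilon>0$ be small and put $\omega=\epsilon^4$. The seven variables are nonnegative and satisfy

$$y+p+z_1+z_2+s=1,\qquad u_1+u_2=\omega.\tag{26}$$

Write $U=u_1/\omega$ and define

$$\ell_y(U)=U,\quad\ell_p(U)=2000\big(U-\tfrac1{20}\big),\quad\ell_{z_1}(U)=\epsilon^3\big(U-\tfrac18\big),\quad\ell_{z_2}(U)=\epsilon^3\big(\tfrac1{10}-U\big).$$

With $\mathcal S=\{y,p,z_1,z_2\}$, the objective is

$$q=\sum_{i\in\mathcal S}x_i\ell_i(U)-\frac{y^2}{24\omega}.\tag{27}$$

The feasible set is compact and $AXA^T=\mathrm{diag}(1,\omega)$, so (A1) and (A2) hold. Since

$$q_{z_1}+q_{z_2}=-\epsilon^3/40<0=q_s,\tag{28}$$

no point with $s>0$ is a KKT point. We shall show that $s\to1$ while $U$ alternates between the intervals

$$\mathcal J_-=\big(\tfrac1{10}-\epsilon,\ \tfrac1{10}-\epsilon^{5/2}\big),\qquad\mathcal J_+=\big(\tfrac18+\epsilon^{5/2},\ \tfrac18+\epsilon\big).$$

The next two lemmas concern interior points with

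$$U\in\mathcal J_-\cup\mathcal J_+,\qquad p,z_1,z_2\le y^{5/2}.\tag{29}$$

We first fix $\epsilon$ sufficiently small in terms of the algorithmic parameters, and then take $y$ sufficiently small in terms of $\epsilon$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $\epsilon$, while those in $O_\epsilon(\cdot)$ may depend on it. The symbol $o(\cdot)$ refers to $y\to0$ with $\epsilon$ fixed, uniformly over (29) and the admissible radii.

Put $\sigma=U(1-U)$ and $\phi=U-2U^2$. Let $V=d_{u_1}/\omega$ be the change in $U$ along $d$.

**Lemma 4.** *Under (29),*

$$\lambda=\frac y\omega(\phi+o(1)),\qquad|V|=\frac{\delta\sqrt\sigma}{\epsilon^2}+o(1),\tag{30}$$

$$\frac{d_i}{x_i}=-\frac{\ell_i(U+V)}{|\ell_i(U)|}+o(1)\quad(i\in\mathcal S).\tag{31}$$

*Moreover, $V>0$ on $\mathcal J_-$ and $V<0$ on $\mathcal J_+$.*

*Proof.* Let

$$\Gamma=\partial q/\partial U=y+2000p+\epsilon^3(z_1-z_2)=y+o(y^2).$$

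From (5),

$$g_s=w_1=-yU+o(y),\qquad g_y=U-\frac y{12\omega}+w_1,\qquad g_{u_1}=\frac{(1-U)\Gamma}\omega,\qquad g_{u_2}=-\frac{U\Gamma}\omega.$$

For $i\in\mathcal S$ we have $g_i=\ell_i(U)+o(1)$, which is bounded away from zero for fixed $\epsilon$. The radius constraint is

$$\frac{\omega V^2}\sigma+\frac{d_s^2}s+\sum_{i\in\mathcal S}\frac{d_i^2}{x_i}\le\delta^2.\tag{32}$$

In particular $V=O_\epsilon(1)$ and $d_s=-\sum_{\mathcal S}d_i=O(\sqrt y)$.

Dropping nonnegative terms from the model gives

$$\psi(d)\ge\Gamma V+\sum_{i\in\mathcal S}\Big[(q_i+\ell_i'V)d_i+\tfrac12\big(H_{ii}+|g_i|/x_i\big)d_i^2\Big].$$

Each bracket is at least $-O_\epsilon(x_i)$. Hence $\psi(d)=O_\epsilon(y)$, and $\lambda=O_\epsilon(y)$ by (9). The $s$-row of (7) now gives $\hat w_1=o(y)$. The $y$-row gives

$$d_y=-\frac yW\Big(U+V-\frac y{12\omega}+\hat w_1\Big),\qquad W:=g_y+\lambda-\frac y{12\omega}=U+o(1).$$

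This formula and the rows for $p$, $z_1$ and $z_2$ prove (31).

Subtract the $u_2$-row of (7) from the $u_1$-row and multiply by $\omega$. The result is

$$\frac{(1-2\sigma)\Gamma+\lambda\omega}\sigma\,V=-y-d_y+o(y^2).$$

Substituting for $d_y$ yields

$$\Sigma V=-\frac{y^2}{\omega U}\Big(\frac{\lambda\omega}y-\frac1{12}-\omega U\Big)+o(y^2),\qquad\Sigma:=\frac{(1-2\sigma)\Gamma+\lambda\omega}\sigma-\frac yW.\tag{33}$$

Apply (8) to the vector with $\xi_{u_1}=-\xi_{u_2}=\omega$, $\xi_s=-\xi_y=y/W$ and all other components zero. The value of the quadratic form is $\Sigma+(|g_s|+\lambda)y^2/(sW^2)$. Therefore

$$\Sigma\ge-O_\epsilon(y^3).\tag{34}$$

Since $\sigma/U-(1-2\sigma)=\phi$, (34) implies $\lambda\omega/y\ge\phi-o(1)>0$. So (32) is an equality, and (31) gives the formula for $|V|$. By (33), $\Sigma=O_\epsilon(y^2)$, which gives the formula for $\lambda$.

Finally, $\phi-\frac1{12}$ equals $-\frac1{300}$ at $U=\frac1{10}$ and $\frac1{96}$ at $U=\frac18$. The parenthesis in (33) is therefore bounded away from zero, negative on $\mathcal J_-$ and positive on $\mathcal J_+$. Thus $|\Sigma|/y^2$ is bounded away from zero for fixed $\epsilon$, and (34) forces $\Sigma>0$. The sign of $V$ now follows from (33). □

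**Lemma 5.** *Under (29), the trust region step is taken and moves $U$ into the other interval. It multiplies the variables in $\mathcal S$ by the following positive factors.*

| | $y$ | $p$ | $z_1$ | $z_2$ |
|---|---|---|---|---|
| $U\in\mathcal J_-$ | $\frac34+O(\epsilon)$ | $\frac12+O(\epsilon)$ | $O(\epsilon^3)$ | $O(\epsilon^{-5/2})$ |
| $U\in\mathcal J_+$ | $\frac65+O(\epsilon)$ | $\frac43+O(\epsilon)$ | $O(\epsilon^{-5/2})$ | $O(\epsilon^3)$ |

*In addition, $\theta=\Theta(\epsilon^3)$ and $P_{tr}/|\psi(d)|=O(\epsilon^4)$.*

*Proof.* On $\mathcal J_-$, let $j=z_1$ and $D=\frac18-U$. On $\mathcal J_+$, let $j=z_2$ and $D=U-\frac1{10}$. In both cases $D=\frac1{40}+O(\epsilon)$ and $\ell_j(U)=-\epsilon^3D$. Every component of $\tilde Xg$ other than the $j$th is $o(1)$, and so is $\psi(d)$. Hence $1-\rho^k=\theta=\Theta(\epsilon^3)$.

By Lemma 4, $|V|=\Theta(\epsilon^{-2})$, $d_j<0$ and

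$$x_j/|d_j|=D/(|V|-D)+o(1).$$

We compare the numbers $|V|x_i/|d_i|$ over the decreasing variables, up to errors $O(\epsilon)$. The variable $s$ can be ignored because $d_s=o(1)$.

- On $\mathcal J_-$ the decreasing variables are $z_1,p,y,u_2$, with values $\frac1{40},\frac1{20},\frac1{10},\frac9{10}$.
- On $\mathcal J_+$ they are $z_2,u_1$, with values $\frac1{40},\frac18$.

Thus $j$ determines $\alpha=\Theta(\epsilon^2)$, and

$$\alpha|V|=D+\frac{D^2}{|V|-D}+O(\epsilon^3)=D+\Theta(\epsilon^2).$$

This places $U+\alpha V$ in the other interval.

The factor for $x_j$ is $\theta$. For the other $z$-variable, $|\ell_i(U)|\ge\epsilon^{11/2}$ and $\alpha|\ell_i(U+V)|=O(\epsilon^3)$, so (31) gives a factor $O(\epsilon^{-5/2})$. For $i\in\{y,p\}$, the factor is

$$2-\alpha-\frac{\ell_i(U+\alpha V)}{\ell_i(U)}+o(1).$$

The ratio $\ell_i(\frac18)/\ell_i(\frac1{10})$ is $\frac54$ for $y$ and $\frac32$ for $p$. This gives the table.

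It remains to compare the predicted decreases. By (31), $\pi=y(U+V)-yV+o(y)=yU+o(y)$. By (9) and (30),

$$\frac{P_{tr}}y=\frac{1-2U}{2(1-U)}\,D^2+O(\epsilon^2)\in\Big(\frac1{4000},\frac1{3000}\Big),\qquad|\psi(d)|=\Theta(y\epsilon^{-4}).$$

For the gradient step, $t\le1/g_p\le21/2000$, $\|\bar g\|^2=yU^2+o(y)\le y/60$ and $\|Xg\|=O_\epsilon(y)$. Therefore

$$P_g\le t\|\bar g\|^2+O_\epsilon(y^2)<y/4000<P_{tr},$$

and the trust region step is taken. □

**Theorem 6.** *Fix any admissible parameters. For all sufficiently small $\epsilon$, problem (26)–(27) satisfies (A1) and (A2), and all its KKT points are strictly complementary. There is a nonempty open set of starting points from which, for any radii in $[\delta_l,\delta_u]$, the iterates of Interior-Newton and of Interior-Newton$_2$ do not converge and have no KKT limit point.*

*Proof.* Start from an interior point with $U\in\mathcal J_-$, $y$ sufficiently small, and $p,z_1,z_2<y^3$. By Lemma 5, the next iterate satisfies (29), so the lemma applies again. The two steps return $U$ to $\mathcal J_-$. They multiply $y$ by $\frac9{10}+O(\epsilon)$, $p$ by $\frac23+O(\epsilon)$, and each $z_i$ by $O(\epsilon^{1/2})$. Since $\frac23<(\frac9{10})^3$, the starting conditions are restored.

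By induction, $U$ alternates between the two intervals and $s\to1$. So the iterates do not converge, and by (28) no limit point is a KKT point. Lemma 6 extends this to Interior-Newton$_2$.

Now consider a KKT point. Within each of the two simplices in (26), the positive variables have the least partial derivative. By (28), $s=0$ and $g_s>0$.

Suppose $U=0$. Then $q_p=-100$ is smaller than $q_{z_1}$ and $q_{z_2}$, so $z_1=z_2=0$ and $g_{z_1},g_{z_2}>0$. Hence $\Gamma>0$ and $g_{u_1}>0$. If $y=0$ then $q_y>q_p$, and if $p=0$ then $y=1$ and $q_y<q_p$. No index is degenerate.

Suppose $U>0$. Then $\Gamma\le0$, which forces $z_2>0$. Hence $q_{z_2}\le q_{z_1}$, so $U\ge9/80$ and $q_{z_2}<0<q_p$. Thus $p=0$ and $g_p>0$. Either $y=0$ and $g_y>0$, or $q_y=q_{z_2}$ and $0<y=O(\epsilon^4)$. If $U<1$, then $\Gamma=0$ gives $z_2-z_1=O(\epsilon)$, so $z_1>0$. If $U=1$, then $g_{z_1}>0$, $z_1=0$ and $\Gamma<0$, so $g_{u_2}>0$. Again no index is degenerate. □

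## 6. Concluding remarks

Assumption (A3) plays two roles in [3]. Globally, it makes the set of complementary points in $\mathcal L$ finite. Under (A1) and (A2), that finiteness is enough for the basic algorithm to converge, whereas strict complementarity at the KKT points alone is not.

Locally, (A3) prevents the Newton step from being repeatedly cut short. Without it, the worst-case objective error of the basic algorithm has order exactly $k^{-2}$, even for strictly convex problems. On (15) with $\eta=0$, from the starting points of Theorem 3, both algorithms are asymptotically slower than the linearly convergent method of [11, 14].

All three examples use the rule that shortens the entire step when a single variable approaches its bound. We make no claim about methods that project the step, such as those in [5, 7]. We have also proved no upper bound for Interior-Newton$_2$ without (A3), so its worst case may be slower than $k^{-2}$.

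## Appendix: The examples under Algorithm Interior-Newton$_2$

This algorithm has three further parameters $\tau_1,\tau_2,\tau_3\in(0,1)$. Its iteration $k$ is the basic iteration if $k=0$, or if iteration $k-1$ satisfied

$$P_{tr}/|\psi(d)|\le\min\{\tau_1,\tau_2\theta\}\qquad\text{or}\qquad P_{tr}/P_g\le\tau_3.\tag{35}$$

Otherwise it tries a second scaling. Let $h=\nabla q(x^k)+A^Tw^{k-1}$, and now put $\tilde x_i=x_i$ if $h_i\ge0$ and $\tilde x_i=1$ otherwise. Trial values of $w$, $g$, $\psi$, $d_g$ and $P_g$ are computed with $\tilde X$ in place of $X$. The step length still respects $x\ge0$. The trial is discarded, and the basic iteration is performed, if

$$P_g/|\psi(d_g)|\le\min\{\tau_1,\tau_2\vartheta\},\qquad\vartheta=\frac{\|\tilde Xh\|}{1+\|\tilde Xh\|}.\tag{36}$$

The remaining branch of the algorithm is never reached in our examples.

**Lemma 6.** *For sufficiently small $\bar u$, Interior-Newton$_2$ started in $\mathcal R$ performs the basic iteration on (15) as long as Lemma 3 applies. For sufficiently small $\epsilon$, it always performs the basic iteration from the starting points in the proof of Theorem 6.*

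*Proof.* In the nonconvex example, Lemma 5 gives the first inequality of (35) at every iteration.

Consider (15). If $k>0$ is even, then $P_{tr}/P_g=O(u)$ at iteration $k-1$, so the second inequality of (35) holds.

Let $k$ be odd and suppose that a trial is made. The components $h_u,h_v,h_p$ are positive, and $h_s=w^{k-1}<0$. Since $v$ and $z$ have just decreased, $h_z<g_z^{k-1}<0$. Hence $\tilde x=(u,v,1,p,1)$ and $\vartheta\ge u^2/2$.

Let $g$ denote the vector (5) at $x^k$, and let $\tilde w$ and $\tilde g$ denote the trial values. Then

$$\tilde w=-\frac{uq_u+vq_v+q_z+pq_p}{2+u+v+p},\qquad\tilde g_z=\frac{g_z+(1-s)q_z}{2+u+v+p}=\tfrac12u^3+O(u^4),$$

because $g_z=O(u^4)$ by Lemma 3 and (19).

The trial direction is $-t_*\tilde X\tilde g$. Its scaled gradient and scaled model Hessian are bounded, so $t_*\ge1/C$. Since $z=O(u^7)$, the bound on $z$ gives

$$\alpha_g\le\frac z{t_*\tilde g_z}=O(u^4).$$

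The trial model is convex, so $0\le t_*\kappa\le1$. The formula for $P_g$ in (12) then gives $P_g/|\psi(d_g)|\le2\alpha_g=O(u^4)$. Thus (36) holds and the trial is discarded. □
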